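# Sharp size bounds for DBNs approximating finite and infinite mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep belief network (DBN) with two binary hidden layers and $2n+1$ hidden units can approximate a mixture of $n$ factorizing exponential-family distributions. We show that far fewer units suffice for a prescribed Kullback-Leibler error $\epsilon$. If $B$ bits specify one component to the required accuracy and $\log n\le B\le n$, then $O\big(\sqrt{nB/\log(2+n/B)}\big)$ hidden units are enough. This is $O(\sqrt n)$ in fixed dimension when the parameter range and $1/\epsilon$ are polynomial in $n$. For Gaussian mixtures with a sufficiently large range of means we prove a lower bound that holds for any depth and unrestricted weights, and matches whenever $B\le n^{1-\gamma}$ for a fixed $\gamma>0$. We also determine the optimal size for infinite Gaussian mixtures with means in a fixed $m$-dimensional cube. With $k_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$, it is $\Theta(k_\epsilon^{(m+1)/2})$ if the visible units have the variance of the mixture components, and $\Theta(k_\epsilon^{m/2})$ if their variance is adjustable. Earlier constructions give $O(k_\epsilon^m)$.

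## 1. Introduction

Deep belief networks (DBNs, Hinton et al., 2006) are generative models whose top two layers form a restricted Boltzmann machine (RBM). With binary units they are universal approximators (Le Roux & Bengio, 2008). Krause et al. (2013) treated real-valued visible units. They proved that hidden layers of sizes $n$ and $n+1$ can approximate an $n$-component mixture arbitrarily well, and passed to infinite mixtures through a theorem of Li & Barron (2000).

Later work added rates for strictly positive continuous targets. Gu et al. (2022) give $O(\epsilon^{-2})$ hidden units for error $\epsilon$. Sieber & Gehringer (2023) state a Kullback-Leibler (KL) error of $O(1/N)$ for $N$ hidden units, with a target-dependent constant. Their construction again spends one unit per layer on each mixture component. For Gaussian mixtures with bounded means, moment matching reduces the number of components to $O(k_\epsilon^m)$, and this order is optimal for $m=1$ (Ghosal & van der Vaart, 2001; Ma et al., 2024). Combined with the theorem of Krause et al., it gives $O(k_\epsilon^m)$ hidden units. We know of no better bounds than $O(n)$ for finite and $O(k_\epsilon^m)$ for infinite mixtures.

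This paper improves both bounds by polynomial factors and proves corresponding lower bounds. The construction uses two older ideas. Addressing a table by two one-hot vectors underlies the quadratization theorem of Anthony et al. (2017). Storing logarithmically many bits per weight, in the form of permutations, comes from the theory of threshold circuits (Nechiporuk, 1964; Lupanov, 1973; Maass, 1994). We combine the two inside a single RBM. The lower bounds rest on a different observation: an accurate network must locate the component means to high precision, but the set of its likely hidden states can be described with only logarithmically many bits per weight, however large or precise the weights are.

## 2. Background

Here we fix the models and collect the published results used below. Logarithms are natural unless a base is given, $|\cdot|$ is the Euclidean norm, and $[\cdot]$ is the indicator of a statement. The positive constants $c,C$ may change from line to line.

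### 2.1. Mixture distributions

We consider exponential families $G$ on $\Omega\subseteq\mathbb R^m$ with densities

$$p_\theta(v)=p_0(v)\exp\big(\Phi(v)^T\theta-A(\theta)\big),\qquad \theta\in\mathbb R^d,$$

where $p_0$ factorizes and each entry of $\Phi$ depends on one coordinate of $v$. The set of mixtures of at most $n$ members of $G$ is $\mathrm{MIX}(n,G)$.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ on $\mathbb R^m$ and $G_\sigma$ the family of its translates. A finite or infinite Gaussian mixture is a convolution $\mu*\varphi_\sigma$ with a *mixing distribution* $\mu$. Throughout, $\xi$ is a standard Gaussian vector.

Pinsker's inequality states that $\|f-p\|_1\le\sqrt{2\,\mathrm{KL}(f\|p)}$. Hence, if $\mathrm{KL}(\mu*\varphi_1\|\nu*\varphi_1)\le\epsilon$ and $\psi(x)=\mathbb E\,T(x+\xi)$ for a bounded function $T$, then

$$\Big|\int\psi\,d\mu-\int\psi\,d\nu\Big|\le\|T\|_\infty\sqrt{2\epsilon}.\tag{1}$$

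We will obtain such pairs $\psi,T$ from the convolution identity

$$e^{-|x|^2/(2s)}=\Big(\frac{s}{s-1}\Big)^{m/2}\,\mathbb E\,e^{-|x+\xi|^2/(2(s-1))},\qquad s>1.\tag{2}$$

### 2.2. Restricted Boltzmann machines and deep belief networks

A binary RBM is a distribution $p(h,\hat h)\propto e^{-\mathcal E(h,\hat h)}$ on two binary vectors, whose energy $\mathcal E$ is a linear combination of the terms $h_i$, $\hat h_j$ and $h_i\hat h_j$. As in Krause et al. (2013), $\text{B-DBN}(G)$ consists of the models

$$p(v,h,\hat h)=p_{Wh+b}(v)\,p(h,\hat h),$$

where $p_{Wh+b}$ must be a proper density for every $h$. We also write $p$ for the visible marginal. A *deeper DBN* has additional directed layers of binary logistic units between the RBM and the visible layer. The *size* of a DBN is its total number of hidden units, which is at least two.

For $G_\sigma$ we parameterize by the mean, so that $p(v|h)=\varphi_\sigma(v-Wh-b)$. Then $p=\nu*\varphi_\sigma$, where the mixing distribution $\nu$ is the law of $Wh+b$.

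The result we improve is the following.

**Theorem 1** (Krause et al., 2013)**.** *Under integrability conditions on $G$, which hold for $G_\sigma$, every $f\in\mathrm{MIX}(n,G)$ and $\epsilon>0$ admit a $p\in\text{B-DBN}(G)$ of size $2n+1$ with $\mathrm{KL}(p\|f)\le\epsilon$.*

### 2.3. Counting bounds

**Theorem 2** (Sauer, 1972; Haussler, 1995)**.** *Let $U$ be a vector space of measurable real functions of dimension at most $r$.*

*(a) The sets $\{u\le0\}$, $u\in U$, cut out at most $(M+1)^r$ subsets of any $M$-point set.*

*(b) Let $\chi:\mathbb R\to[0,1]$ be monotone and $0<\delta\le1$. For every probability measure, $\{\chi\circ u:u\in U\}$ is covered by at most $e(r+1)(2e/\delta)^r$ balls of radius $\delta$ in $L^1$.*

These are the general bounds applied to classes whose VC dimension and pseudo-dimension, respectively, are at most $r$.

## 3. Approximation properties

The argument has three parts.

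- Lemmas 3 and 4 store a distribution with few atoms in a small RBM. Theorem 5 deduces the upper bound for finite mixtures.
- Lemmas 6 and 7 limit what a DBN of a given size can store. Theorem 8 deduces the lower bound for finite Gaussian mixtures.
- Theorem 9 gives the optimal size for infinite Gaussian mixtures.

Constants are absolute in Sections 3.1 and 3.2.

### 3.1. Finite mixtures

Call a distribution $q$ on $\{0,1\}^M$ *quadratic* if

$$q(h)\propto[P(h)=0]\,e^{F(h)}$$

for polynomials $P,F$ of degree at most two with $P\ge0$ on $\{0,1\}^M$. The standard device of copying the variables turns such a distribution into a limit of RBMs.

**Lemma 3.** *Every quadratic distribution $q$ on $\{0,1\}^M$ is a limit of first-layer marginals $q_t$ of RBMs with $M$ units in each layer.*

*Proof.* Take $P$ and $F$ multilinear. Replace each monomial $h_ih_j$, $i<j$, by $h_i\hat h_j$, and call the results $\tilde P$ and $\tilde F$. For $C>\max|\tilde P|$ put

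$$\hat P=\tilde P+C\sum_i(h_i+\hat h_i-2h_i\hat h_i).$$

This function is nonnegative and vanishes exactly when $\hat h=h$ and $P(h)=0$. Up to an additive constant, $t\hat P-\tilde F$ is an RBM energy. Its marginal $q_t$ tends to $q$ as $t\to\infty$. □

Fix the conditional densities $p(v|h)$, and let $p_t$ and $p_\infty$ be the visible densities under $q_t$ and $q$. Since $p_t\ge p_\infty\min_{q(h)>0}q_t(h)/q(h)$, every density $f$ satisfies

$$\limsup_{t\to\infty}\mathrm{KL}(f\|p_t)\le\mathrm{KL}(f\|p_\infty).\tag{3}$$

For example, any positive distribution on the $n$ unit vectors is quadratic, with $P=(\sum_ih_i-1)^2$ and linear $F$. So size $2n$ makes $\mathrm{KL}(f\|p)$ arbitrarily small for $f\in\mathrm{MIX}(n,G_\sigma)$. This is the encoding of Krause et al. The next lemma gives a shorter one. Define

$$H(n,B)=B+\sqrt n+\sqrt{\frac{nB}{\log(2+n/B)}}.$$

**Lemma 4.** *Every distribution on $\{0,1\}^B$ with at most $n$ atoms is a marginal of a quadratic distribution on $O(H(n,B))$ variables.*

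*Proof.* Let $a=2^\ell$, with an integer $\ell\ge1$ to be chosen, and let $a'=\lceil n/a\rceil$. Splitting atoms if necessary, arrange the distribution in an $a\times a'$ table. Cell $(i,j)$ has a probability $\pi_{ij}>0$ and a label in $\{0,1\}^B$. Start with variables $x\in\{0,1\}^a$ and $y\in\{0,1\}^{a'}$, and with

$$P=\Big(\sum_ix_i-1\Big)^2+\Big(\sum_jy_j-1\Big)^2,\qquad F=\sum_{i,j}x_iy_j\log\pi_{ij}.$$

We append variables and change $P$, keeping $F$ fixed. At each stage $P$ is nonnegative and its zeros consist of one point $h(i,j)$ per cell, with $(x,y)=(e_i,e_j)$. That point then has probability $\pi_{ij}$.

*Appending a threshold variable.* Let $u$ be an affine function of the current variables $h$ that is nonzero at all $h(i,j)$. With a new variable $z$, set

$$P'(h,z)=CP(h)-z\,u(h)+\sum_{i,j}x_iy_j\max\{0,u(h(i,j))\}.$$

At $h=h(i,j)$ this equals $\max\{0,u\}-zu$. It is nonnegative there and vanishes exactly for $z=[u>0]$. At all other $h$ it is positive if $C$ is large. Thus we may append $[u>0]$ at the cost of one variable.

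*Computing the labels.* Cut the labels into $\lceil B/\ell\rceil$ blocks of at most $\ell$ bits. Fix one block and read it as an integer $\alpha_{ij}\in\{0,\dots,a-1\}$. For each $j$, choose $r_{1j},\dots,r_{aj}\in\{0,\dots,2a-1\}$ so that they are distinct and the numbers $r'_{ij}=r_{ij}+\alpha_{ij}$ are also distinct. This can be done greedily, since step $i$ excludes at most $2(i-1)$ values.

For $t\in\{0,\dots,3a-1\}$, let $\tau_{tj}$ be the index $i\in\{1,\dots,a\}$ with $r_{ij}=t$, or $0$ if there is none. The linear function

$$u_t=\sum_i i\,x_i-\sum_j\tau_{tj}\,y_j$$

equals $i-\tau_{tj}$ in cell $(i,j)$. Append $[u_t+\frac12>0]$ and $[u_t-\frac12>0]$. Their difference is $[r_{ij}=t]$. So $r_{ij}$ is a linear function of $6a$ new variables, with coefficients independent of the cell. Treating $r'_{ij}$ in the same way makes $\alpha_{ij}=r'_{ij}-r_{ij}$ a linear function of $12a$ new variables.

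Each bit of $\alpha_{ij}$ is a threshold function of $\alpha_{ij}$ and the more significant bits. Hence at most $\ell\le a$ further variables give the bits of the block. Altogether we have used at most

$$\lceil n/a\rceil+14a\lceil B/\ell\rceil\tag{4}$$

variables, and the label bits are among them.

*Choosing $\ell$.* If $B>n$, take $\ell=1$, so that (4) is $O(B)$. Otherwise put $\lambda=\log_2(2n/B)\ge1$, and let $a$ be the least power of two that is at least $2\sqrt{n/(1+B/\lambda)}$. As $1+B/\lambda\le2B$, we have $a\ge\sqrt{2n/B}$, that is, $\ell\ge\lambda/2$. Then (4) is $O\big(\sqrt{n(1+B/\lambda)}\big)=O(H(n,B))$. □

We apply the lemma to the binary expansions of the component parameters.

**Theorem 5.** *Let $\Theta_0\subset\mathbb R^d$ be a closed axis-parallel box with edge lengths at most $D$, contained in the interior of the natural parameter space of $G$. Let $\mathrm{Cov}_\theta(\Phi)\preceq\kappa I$ on $\Theta_0$. For $\epsilon>0$ put*

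$$B=d\,\Big\lceil\log_2\big(2+D\sqrt{\kappa d/\epsilon}\,\big)\Big\rceil .$$

*For every $f\in\mathrm{MIX}(n,G)$ with component parameters in $\Theta_0$, there is a $p\in\text{B-DBN}(G)$ of size $O(H(n,B))$ such that*

$$\mathrm{KL}(f\|p)\le\epsilon\quad\text{and}\quad\mathrm{KL}(p\|f)\le\epsilon.$$

*Proof.* The divergence between two members of $G$ is a Bregman divergence of $A$, whose Hessian is $\mathrm{Cov}_\theta(\Phi)$. Therefore $\mathrm{KL}(p_\theta\|p_{\theta'})\le\kappa|\theta-\theta'|^2/2$ on $\Theta_0$.

Binary expansion with $B/d$ digits per coordinate defines an affine map $\vartheta:\{0,1\}^B\to\Theta_0$. Each component parameter $\theta_i$ has a label $y_i$ with

$$|\theta_i-\vartheta(y_i)|^2\le dD^2\,4^{-B/d}\le\epsilon/\kappa.$$

Let $I$ be the random component index of $f$, and let $\delta>0$. By Lemmas 3 and 4 there is an RBM with $O(H(n,B))$ units in which $B$ first-layer units, denoted $Y$, have a law within total variation distance $\delta$ of the law of $y_I$. Choose $W,b$ so that $Wh+b=\vartheta(Y)$. Every hidden state then gives a parameter in $\Theta_0$, so all conditional densities are proper.

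Couple $I$ and $Y$ so that $\Pr(Y\ne y_I)\le\delta$. By joint convexity of the KL-divergence, both divergences in the theorem are at most

$$\frac\kappa2\,\mathbb E|\theta_I-\vartheta(Y)|^2\le\frac\epsilon2+\frac{\delta\kappa dD^2}2 .$$

This is at most $\epsilon$ for small $\delta$. □

A suitable box exists for every finite mixture whenever the natural parameter space is a product of open intervals. This covers Gaussians with a common variance or with component-dependent diagonal covariances, as well as truncated exponential, gamma and beta distributions. The size is $o(n)$ as soon as $B=o(n)$. If $d$ is fixed and $D$, $\kappa$ and $1/\epsilon$ are at most polynomial in $n$, then $B=O(\log n)$ and the size is $O(\sqrt n)$.

### 3.2. Finite Gaussian mixtures

Since the weights are unbounded, we cannot count networks by rounding their parameters. We count values of sufficient statistics instead, as in the method of types (Csiszár, 1998). From now on $h\in\{0,1\}^N$ denotes the state of all hidden units, padded with zeros if there are fewer than $N$.

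**Lemma 6.** *Let $N\ge2$ and $0<\delta\le1/2$. There is a set $\mathcal Q$ of distributions on $\{0,1\}^N$ with $\log|\mathcal Q|\le CN^2\log(N/\delta)$ such that the hidden distribution of every DBN of size at most $N$, of any depth, is within total variation distance $\delta$ of a member of $\mathcal Q$.*

*Proof.* Put $\eta=\delta/N$. Fix the sizes of the two top layers and the total size, for which there are at most $N^3$ choices. The top RBMs form an exponential family with at most $N^2$ sufficient statistics, each valued in $\{0,1\}$.

Let $q_1,\dots,q_J$, $J\ge2$, be such RBMs with pairwise distances greater than $\eta$. Then $\sum\sqrt{q_iq_j}\le\sqrt{1-\eta^2}\le e^{-\eta^2/2}$ for $i\neq j$. Draw $t=\lceil2\eta^{-2}\log J\rceil$ independent samples from $q_j$. By Markov's inequality for the square root of the likelihood ratio, $q_i$ has at least the likelihood of $q_j$ with probability at most $e^{-t\eta^2/2}\le1/J$. So for each $j$ there is a sample on which $q_j$ has strictly the largest likelihood.

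All likelihoods depend only on the summed sufficient statistics. Hence $J\le(t+1)^{N^2}$, and

$$\log J\le N^2\log(2+2\eta^{-2}\log J).$$

This gives $\log J=O(N^2\log(N/\eta))$. A maximal separated family is therefore an $\eta$-cover of the required size.

Add the remaining units one at a time, from the top down. The conditional probability of each is a logistic function of an affine function of earlier units. For every distribution $q$ in the current cover, Theorem 2(b) covers these conditional probabilities to accuracy $\eta$ in $L^1(q)$ by $\exp(O(N\log(1/\eta)))$ functions, which we may take to be $[0,1]$-valued. Extend $q$ by each of them. The covering error grows by at most $\eta$ per unit, and there are fewer than $N$ steps. □

The next lemma bounds the size needed to place $n$ arbitrary points accurately. It uses Lemma 6 only at accuracy $1/(8n)$, however small the radius $\rho$ is.

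**Lemma 7.** *Let $n\ge2$, and let $Q_1,\dots,Q_n\subset\mathbb R^m$ be cubes of edge length $\Delta$. Let $0<\rho\le\Delta/2500$, and assume $\Lambda:=m\log(\Delta/\rho)\ge80\log n$. Suppose that for every $z\in Q_1\times\dots\times Q_n$ there is a Gaussian DBN of size at most $N$, of any depth, whose mixing distribution satisfies*

$$\nu\{x:|x-z_i|\le\rho\sqrt m\}\ge\frac1{4n}\tag{5}$$

*for at least $n/2$ indices $i$. Then*

$$N\ge c\min\Big\{n,\ \Lambda+\sqrt{n\Lambda/\log n}\Big\}.$$

*Proof.* We may assume $N+1\le n/4$. Take $\mathcal Q$ from Lemma 6 with $\delta=1/(8n)$.

The sets $\{h:|Wh+b-z_i|\le\rho\sqrt m\}$ are defined by quadratic inequalities. By Theorem 2(a), there are at most $2^{(N+1)^3}\le2^{n^3/64}$ of them as $W,b,z_i$ vary. For $q\in\mathcal Q$, a sample of $n^4$ independent points misses a given set of mass at least $1/(8n)$ with probability at most $e^{-n^3/8}$. Hence some set $S_q$ of at most $n^4$ states meets all those sets whose $q$-mass is at least $1/(8n)$. This is the net argument of Haussler & Welzl (1987).

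It follows that for each $z$ there are $q\in\mathcal Q$, an index set $I$ of size $\lceil n/2\rceil$, states $h_i\in S_q$, and $W,b$ such that

$$|Wh_i+b-z_i|\le\rho\sqrt m\quad\text{for all }i\in I.\tag{6}$$

The number $R$ of possible pairs $(I,(h_i)_{i\in I})$ obeys both

$$R\le2^{n(N+1)}\qquad\text{and}\qquad R\le|\mathcal Q|\,2^nn^{4n}\le e^{CN^2\log n}\,n^{5n}.\tag{7}$$

Fix one pair and put $J=m|I|$. As $W,b$ vary, $(Wh_i+b)_{i\in I}$ ranges over a subspace $V\subset\mathbb R^J$ of dimension $j\le m(N+1)\le J/2$. If (6) holds, then $(z_i)_{i\in I}$ lies in the product of a fixed ball of radius $\Delta\sqrt J$ in $V$ and a ball of radius $\rho\sqrt J$ in $V^\perp$.

Comparison with a Gaussian integral shows that a ball of radius $r\sqrt J$ in dimension $l$ has volume at most $e^{J/2}(2\pi r^2)^{l/2}$. The volume fraction of the points $z$ served by the fixed pair is thus at most

$$(2\pi e^2)^{J/2}(\rho/\Delta)^{J-j}\le(50\rho/\Delta)^{J/2}\le(\rho/\Delta)^{J/4}\le e^{-n\Lambda/8}.$$

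Every $z$ is served, so $\log R\ge n\Lambda/8$. The first bound in (7) gives $N\ge c\Lambda$. Since $5\log n\le\Lambda/16$, the second gives $N^2\log n\ge cn\Lambda$. □

Let $N_n(D,\epsilon)$ be the least $N$ such that every $f\in\mathrm{MIX}(n,G_\sigma)$ with means in $[0,\sigma D]^m$ admits a $p\in\text{B-DBN}(G_\sigma)$ of size at most $N$ with $\mathrm{KL}(f\|p)\le\epsilon$. By scaling it does not depend on $\sigma$, and we take $\sigma=1$ in the proofs.

**Theorem 8.** *Let $n$ exceed a sufficiently large absolute constant. Let $m\ge1$, $D\ge n^2$ and $0<\epsilon\le2^{-12}$, and suppose $B:=m\log(D/\epsilon)\ge320\log n$. Then*

$$c\min\Big\{n,\ B+\sqrt{\frac{nB}{\log n}}\Big\}\le N_n(D,\epsilon)\le C\min\Big\{n,\ \sqrt{\frac{nB}{\log(2+n/B)}}\Big\}.\tag{8}$$

*The lower bound also holds for deeper DBNs and for the reversed KL-divergence.*

*Proof.* Size $2n$ always suffices, which settles the upper bound for $B>n$. If $B\le n$, then $m\le n\le D$. Theorem 5 with $d=m$ and $\kappa=1$ then uses $O(B)$ bits. Since $\log n\le B\le n$, the last term of $H(n,B)$ dominates up to a constant, and the upper bound follows.

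For the lower bound put

$$\Delta=\frac D{2n},\qquad Q_i=[(2i-2)\Delta,(2i-1)\Delta]^m,\qquad K=\min\Big\{e^n,\frac1{32\sqrt\epsilon}\Big\},\qquad\rho=\frac4{\sqrt K}.$$

Then $K\ge2$ and $\Delta\ge\sqrt D/2\ge n/2$. Given $z_i\in Q_i$, let $\mu$ be uniform on $z_1,\dots,z_n$. Let $\nu$ be the mixing distribution of a DBN within divergence $\epsilon$ of $\mu*\varphi_1$, in either direction. Inequality (1) applies in both cases. Define

$$t_i(x)=\frac{|x-z_i|^2}{8m},\qquad\psi_i=Ke^{-2t_i}-(K-1)e^{-t_i}.$$

We have $\psi_i(z_i)=1$ and $\psi_i\le1$. Also $\psi_i\le0$ where $t_i\ge2/K$, because $e^{-2/K}\le1-1/K$. So $\psi_i$ is at most the indicator of the ball in (5). For $j\ne i$ we have $|z_i-z_j|\ge\Delta\sqrt m$, and hence $\psi_i(z_j)\ge-Ke^{-n^2/32}$.

Apply (2) with $s=2m$ and $s=4m$. Both prefactors are below 2, so $\psi_i(x)=\mathbb E\,T_i(x+\xi)$ with $|T_i|\le2Ke^{-t_i}$. Every point is at distance at least $\Delta\sqrt m/2$ from all but at most one $z_i$. Thus

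$$\sum_i|T_i|\le2K\big(1+ne^{-n^2/128}\big)\le4K.$$

Let $I$ be the set of indices for which (5) fails. Applying (1) to $\sum_{i\in I}\psi_i$ gives, for large $n$,

$$\frac{|I|}{4n}\ge\sum_{i\in I}\int\psi_i\,d\nu\ge\frac{|I|}n-nKe^{-n^2/32}-4K\sqrt{2\epsilon}\ge\frac{|I|}n-\frac38 .$$

Hence $|I|\le n/2$.

Finally, for large $n$ we have $\Delta/\rho\ge\min\{e^{n/2},(D/\epsilon)^{1/4}\}\ge2500$. Therefore $\Lambda\ge\min\{n/2,B/4\}\ge80\log n$, and Lemma 7 gives the claim. □

Under the hypotheses of the theorem, for every fixed $\gamma>0$,

$$N_n(D,\epsilon)=\Theta\bigg(\sqrt{\frac{nm\log(D/\epsilon)}{\log n}}\bigg)\qquad\text{if }B\le n^{1-\gamma}.$$

For $B\ge n$ the size is $\Theta(n)$, so a sublinear bound must depend on the accuracy. In the remaining range the two sides of (8) differ by a factor of at most $O(\sqrt{\log n})$. We do not close that gap.

### 3.3. Infinite mixtures

Now fix $m$ and $D>0$. Constants may depend on both. The targets are all densities $f=\mu*\varphi_\sigma$ with $\mu$ a probability distribution on $[0,\sigma D]^m$.

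Let $N_\infty(\epsilon)$ be the least size at which every target admits a $p\in\text{B-DBN}(G_\sigma)$ with $\mathrm{KL}(f\|p)\le\epsilon$. Define $N'_\infty(\epsilon)$ in the same way, but allow $p\in\text{B-DBN}(G_s)$ for any $s>0$. Write $L=\log(1/\epsilon)$, so that $k_\epsilon=L/\log L$.

**Theorem 9.** *As $\epsilon\to0$,*

$$N_\infty(\epsilon)=\Theta\big(k_\epsilon^{(m+1)/2}\big)\qquad\text{and}\qquad N'_\infty(\epsilon)=\Theta\big(k_\epsilon^{m/2}\big).$$

*Both lower bounds also hold for deeper DBNs.*

*Proof of the upper bounds.* Let $\sigma=1$, let $\epsilon$ be small, and put $k=\lceil10k_\epsilon\rceil$ and $n=(k+1)^m$. We first record two facts about mixtures $g=\nu*\varphi_s$, where $1/2\le s^2\le1$ and $\nu$ is supported on a compact set $X\subseteq[-1,D+1]^m$.

First, $\log(f/g)\le C(1+|v|^2)$, and the fourth moments of $f$ are uniformly bounded. Using $r\log r\le(r-1)(1+\log r)$ for $r\ge1$ and the Cauchy-Schwarz inequality, we get

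$$\mathrm{KL}(f\|g)\le\int_{f>g}(f-g)\Big(1+\log\frac fg\Big)\le C\|f-g\|_1^{1/2}.$$

By (3), it thus suffices to find a quadratic distribution whose visible density is within $O(\epsilon^3)$ of $f$ in $L^1$.

Second, we use the usual moment-matching argument. By Carathéodory's theorem there is a distribution $\nu'$ on at most $n$ points of $X$ with the same moments as $\nu$ up to total degree $k$. Consider the Hermite expansion

$$\varphi_1(v-x)=\varphi_1(v)\sum_\alpha \mathrm{He}_\alpha(v)\,\frac{x^\alpha}{\alpha!}.$$

By orthogonality and Cauchy-Schwarz, the terms of degree above $k$ have a sum of $L^1$ norm at most $(\sum_{r>k}|x|^{2r}/r!)^{1/2}$. Rescaling by $s$ and integrating over $x$ gives

$$\|\nu*\varphi_s-\nu'*\varphi_s\|_1\le k^{-k/3}\le\epsilon^3.\tag{9}$$

*Fixed variance.* Apply (9) with $\nu=\mu$ and $s=1$. For $m=1$, the one-hot encoding has size at most $2n=O(k)$, as required. For $m\ge2$, round the atoms to a dyadic grid of spacing at most $\epsilon^3$. This changes the density by $O(\epsilon^3)$ in $L^1$. The atoms become an affine function of labels with $B=O(k\log k)$ bits. Since $\log(2+n/B)\ge c\log k$, Lemmas 3 and 4 give size $O(H(n,B))=O(k^{(m+1)/2})$.

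*Adjustable variance.* Here we trade a little variance for a much coarser grid. Put $s^2=1-k^{-2}$, and give each $y\in k^{-2}\mathbb Z^m$ the weight

$$w(y)=k^{-2m}(\mu*\varphi_{1/k})(y).$$

By Poisson summation, uniformly in $x\in\mathbb R^m$ and $t\ge1/(2k)$,

$$\sum_yk^{-2m}\varphi_t(y-x)=1+O(e^{-k^2}).\tag{10}$$

Completing the square gives

$$\varphi_{1/k}(y-x)\,\varphi_s(v-y)=\varphi_1(v-x)\,\varphi_{s/k}\big(y-x-(v-x)/k^2\big).$$

Summing over $y$ and integrating against $\mu(dx)$, we obtain

$$\sum_yw(y)\varphi_s(v-y)=f(v)\big(1+O(e^{-k^2})\big).$$

For $|u|\ge1$ we have $\varphi_{1/k}(u)\le2^me^{-3k^2/8}\varphi_{2/k}(u)$. By (10), the weight outside $[-1,D+1]^m$ is therefore $O(e^{-3k^2/8})$. Discard it, normalize, and apply (9) with $X$ the set of remaining grid points. The total $L^1$ error is $O(\epsilon^3)$. The resulting at most $n$ atoms lie on the grid, so they are an affine function of labels with $B=O(\log k)$ bits. Lemmas 3 and 4 give size $O(k^{m/2})$. □

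*Proof of the lower bounds.* Again let $\sigma=1$. Now put $k=\lfloor c_0k_\epsilon\rfloor$ for a small constant $c_0>0$, and

$$n=k^m,\qquad\Gamma=\{0,D/k,\dots,(k-1)D/k\}^m.$$

For $g\in\Gamma$, let $\ell_g$ be the tensor-product Lagrange polynomial that equals 1 at $g$ and 0 on the rest of $\Gamma$. Define

$$w_g(x)=\ell_g(x)^4\,e^{(|g|^2-|x|^2)/4}\ge0.$$

Call a polynomial *tame* if its degree is $O(k)$ and the absolute values of its coefficients sum to at most $k^{O(k)}$. The polynomial $\ell_g$ is tame, being a product of $m(k-1)$ linear factors with coefficients $O(k)$.

For every tame $Q$ there is a tame $Q^*$ such that

$$Q(x)e^{-|x|^2/4}=\mathbb E\,T(x+\xi),\qquad T(v)=Q^*(v)e^{-|v|^2/2}.\tag{11}$$

Indeed, for $Q=1$ this is (2) with $s=2$. Gaussian integration by parts gives $x_l\,\mathbb E\,T(x+\xi)=\mathbb E\,(v_lT-\partial_lT)(x+\xi)$. So multiplying $Q$ by $x_l$ replaces $Q^*$ by $2v_lQ^*-\partial_lQ^*$. This multiplies the coefficient sum by at most $2+\deg Q^*$. Induction proves (11) for monomials, and linearity proves it in general.

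A monomial of degree $O(k)$ times $e^{-|v|^2/2}$ is bounded by $k^{O(k)}$. Hence $|T|$ and $(1+v_l^2)|\partial_lT|$ are bounded by $k^{O(k)}$. Since $k\log k\le c_0L$, we can choose $c_0$ so that $n$ and each of the finitely many bounds of the form $k^{O(k)}$ used below is at most

$$E:=\epsilon^{-1/40}.$$

*Fixed variance.* Put $\Delta=\epsilon^{1/8}$ and $\rho=\Delta^{3/2}$. For small $\epsilon$, the cubes $Q_g=g+[0,\Delta]^m$ lie in $[0,D]^m$. Given $z_g\in Q_g$ for all $g\in\Gamma$, let $\mu$ be uniform on these points. Let $\nu$ be the mixing distribution of a DBN within divergence $\epsilon$ of $\mu*\varphi_1$. Consider

$$\psi_g(x)=w_g(x)\big(1-|x-z_g|^2/\rho^2\big).$$

We need three estimates.

1. On the ball of radius $\rho$ around $z_g$ we have $|w_g-1|\le E\Delta$. This holds because $w_g(g)=1$ and the gradient of $w_g$ is at most $k^{O(k)}$ on $[-1,D+1]^m$.
2. For $g'\ne g$ we have $|\ell_g(z_{g'})|\le k^{O(k)}\Delta$. Thus $|\psi_g(z_{g'})|\le E\Delta^4/\rho^2=E\Delta$.
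3. The function $\rho^2\psi_g$ has the form (11). By (1), the integrals of $\psi_g$ under $\mu$ and $\nu$ differ by at most $E\rho^{-2}\sqrt{2\epsilon}=\sqrt2E\Delta$.

Note that $nE\Delta\le\epsilon^{1/8-1/20}\to0$. The function $\psi_g$ is at most 2 on the ball and nonpositive outside it. Consequently, for every $g$,

$$2\,\nu\{x:|x-z_g|\le\rho\}\ge\int\psi_g\,d\nu\ge\frac1n-4E\Delta\ge\frac1{2n}.$$

Lemma 7 applies with $\Lambda=mL/16$. As $\log n=\Theta(\log L)$, it yields

$$N\ge c\min\big\{k^m,\sqrt{k^mk_\epsilon}\big\}\ge c\,k_\epsilon^{(m+1)/2}.$$

*Adjustable variance.* Put $J=\lceil\epsilon^{-1/4}\rceil$. Consider all mixing distributions on $\Gamma$ whose weights $\pi_g$ are multiples of $1/J$. There are at least $(J/n)^{n-1}\ge e^{cnL}$ of them.

Let $T_g$ correspond to $w_g$ in (11). For each of these targets, $\int T_gf=\pi_g$. A network $p$ within divergence $\epsilon$ satisfies, by Pinsker's inequality,

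$$\Big|\int T_g\,p-\pi_g\Big|\le E\sqrt{2\epsilon}<\frac1{4J}.$$

So networks for different targets differ by more than $1/(2J)$ in one of the integrals $\int T_g\,p$.

Let $\chi(t)=\frac12+\frac1\pi\arctan t$. The derivative bound following (11) implies

$$|T_g(v)-T_g(v')|\le E\sum_l|\chi(v_l)-\chi(v'_l)|.$$

Put $\delta=1/((8+4m)EJ)$. The visible vector of a network of size at most $N$ is $Wh+b+s\xi$. Assign to the network a distribution $q\in\mathcal Q$ from Lemma 6. For each $l$, also assign to it an element within distance $\delta$ of

$$(h,\xi)\mapsto\chi\big((Wh+b)_l+s\xi_l\big)$$

from a fixed cover of this class of functions in $L^1(q\otimes\mathcal N(0,I))$. By Theorem 2(b) with $r=N+2$, there are $\exp(O(N^2\log(N/\delta)))$ possible assignments in total.

Two networks with the same assignment differ by at most $(4+2m)E\delta=1/(2J)$ in every integral $\int T_g\,p$. Different targets therefore have different assignments, and

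$$cnL\le CN^2\log(N/\delta).$$

If $N\le n$, then $\log(N/\delta)=O(L)$. In all cases $N\ge c\sqrt n\ge c\,k_\epsilon^{m/2}$. □

Equivalently, the optimal worst-case KL error at size $N$ is $\exp(-\Theta(N^{2/(m+1)}\log N))$ for fixed variance and $\exp(-\Theta(N^{2/m}\log N))$ for adjustable variance. Moment matching with the one-hot encoding gives $\exp(-\Omega(N^{1/m}\log N))$. That bound is thus of optimal order only for $m=1$ with fixed variance.

The fixed-variance lower bound uses only mixtures with $k^m$ components, and its proof works for every $2\le k\le c_0k_\epsilon$. Hence, for small $\epsilon$, the bounds (8) also hold in a fixed cube whenever $2^m\le n\le(c_0k_\epsilon)^m$, with constants depending on $m$ and $D$.

## 4. Conclusions

A DBN does not need a hidden unit for every mixture component. In fixed dimension, with polynomial parameter range and accuracy, $O(\sqrt n)$ units replace the $2n+1$ of Krause et al. For Gaussian mixtures we determined the joint dependence on the number of components, the dimension and the accuracy, under the hypotheses of Theorem 8. A factor of at most $O(\sqrt{\log n})$ remains open when $B=n^{1-o(1)}$ and $B=o(n)$. For infinite Gaussian mixtures the orders are exact, and they show that a slightly smaller visible variance saves a factor of order $\sqrt{k_\epsilon}$.

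Wherever our bounds match, further hidden layers can save at most a constant factor. The savings concern the number of units: the networks constructed here are densely connected, we do not bound the magnitude of their weights, and we make no claim that training finds them.
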